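# Completing the Menu for Informed Neutrality: Consistent and Anonymous Mechanisms for Overlapping Vertical Reservations under a Common Merit List

Claude

*Autonomous unpublished manuscript*

**Abstract.** If India's reservation for Economically Weaker Sections (EWS) were opened to the castes now excluded from it, protected categories would overlap, and the Supreme Court's mandates would no longer determine who is selected. Sönmez and Ünver proposed three rules for a single institution: EWS-last, EWS-first and meritorious. We show in what sense their list is exhaustive. Our setting has a variable number of institutions, a common merit ranking and no horizontal reservations. Categories may overlap in any pattern, provided an applicant can also belong to any one category alone, or to none. We prove that every anonymous and consistent mechanism obeying the mandates places applicants as a *tiered* mechanism does. This is a serial dictatorship in which each institution fixes, for each combination of memberships, a weak order over the categories involved. Every tiered mechanism satisfies the axioms. In the EWS case exactly three of them treat institutions alike and caste-based categories alike, and they extend the three proposed rules. Group strategy-proofness follows from the axioms. The classification fails if only single-institution problems are considered.

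> *… every part of a fair division should be fair.*
>
> Balinski and Young (1982)

## 1. Introduction

India sets aside public positions for Scheduled Castes (SC), Scheduled Tribes (ST) and Other Backward Classes (OBC) through *vertical reservations* (VR). The judgment *Indra Sawhney (1992)* governs their implementation. Positions may not be wasted, merit must be respected within each category, and an applicant who earns an open position may not be counted against a reserve. When nobody belongs to two protected categories, these mandates single out the Over-and-Above (O&A) rule (Sönmez and Yenmez, 2022a).

A 2019 constitutional amendment added a category for Economically Weaker Sections and barred SC, ST and OBC applicants from it. The Supreme Court upheld the bar by three votes to two in *Janhit Abhiyan (2022)*. Sönmez and Ünver (2022) observed that lifting it would make categories overlap, so that many outcomes would become lawful. They offered three rules. *EWS-last* fills EWS positions after the caste-based ones, *EWS-first* fills them before, and *meritorious O&A* fills all protected categories jointly.

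### 1.1. Is the Menu Complete?

Following Li (2017), Sönmez and Ünver argue that a designer should maintain *informed neutrality*: she should lay out the reasonable options and leave the ethical choice to others. But a designer who presents three options out of many has already made much of that choice.

There are indeed many. One can split the EWS positions into an early and a late batch. One can count a poor SC applicant against whichever category has more room, or follow EWS-last unless it would leave a position empty. With several institutions, the decision can also depend on where a displaced applicant would go. Each variant can change who is selected. Informed neutrality therefore calls for a theorem that says what the full menu is.

### 1.2. A Property of the Existing System

Minimalist market design repairs the flawed part of an institution and preserves the rest (Sönmez, 2023). One feature of O&A that has nothing to do with the disputed exclusion is *consistency*. Suppose some applicants leave with whatever positions they were awarded, and the procedure is rerun for the others on the remaining positions. Then nobody's placement changes.

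We ask which mechanisms keep this feature once categories overlap. We also require *anonymity*: applicants' names do not matter, and scores enter only through the merit ranking.

### 1.3. The Complete Menu

We study problems with any number of institutions, one merit ranking, and vertical reservations only. The pattern of overlap is arbitrary, as long as an applicant can also belong to any single category alone, or to none.

Theorem 1 classifies the anonymous and consistent mechanisms that obey the mandates. Each has the placements of a *tiered O&A mechanism*, which is described by one weak order over categories for each institution and each combination of memberships. The axioms do not mention a processing order. They force one to exist, possibly with ties, and force it to be the same for all capacities, applicant pools and preferences. They also imply group strategy-proofness, although none of them concerns incentives.

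Theorem 2 applies this to EWS. Exactly three of these mechanisms treat institutions alike and caste-based categories alike. With one institution they are the three rules of Sönmez and Ünver. Theorem 3 singles out each of the three by one further principle, without the two symmetry requirements.

The presence of several institutions is essential. A single institution admits further consistent rules, but these cannot be extended consistently to markets where applicants have somewhere else to go.

### 1.4. Organization of the Rest of the Paper

Section 2 sets up the model and defines tiered mechanisms. Section 3 states the results and closes with the related literature. Section 4 returns to the judgment, and Section 5 concludes. All proofs are in the Appendices.

## 2. Model and Preliminary Analysis

### 2.1. Vertical Reservations

Let $\mathcal R$ be a finite set of **VR-protected categories**, and let $o$ denote the **open category**. An individual's **type** is the set of protected categories to which she belongs. Fix a family $\mathcal T\subseteq 2^{\mathcal R}$ of possible types. We maintain two assumptions:

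* $\mathcal T$ contains $\emptyset$ and every singleton.
* There are infinitely many potential individuals and potential institutions.

A **problem** consists of:

1. capacities $q_s^v\in\{0,1,2,\dots\}$ for each institution $s$ and category $v\in\mathcal R\cup\{o\}$, finitely many of them positive;
2. a finite set of individuals with a strict merit ranking;
3. for each individual $i$, a type $\rho_i\in\mathcal T$ and a strictly ranked list of acceptable institutions, among those that have a position.

Individuals care only about their institution. They prefer any listed institution to being unassigned, and being unassigned to any other. We number them $1,\dots,n$ from the top of the ranking, so $i<j$ means that $i$ outranks $j$.

A **pool** is a pair $x=(s,v)$ with capacity $q(x)=q_s^v>0$. It is *open* if $v=o$ and *protected* otherwise. Individual $i$ is **eligible** for it if $v\in\rho_i\cup\{o\}$. She is **flexible** if $|\rho_i|\ge2$.

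The **EWS domain** has $\mathcal R=\mathcal R^0\cup\{e\}$, where $e$ is EWS and $\mathcal R^0\neq\emptyset$ consists of the caste-based categories. Its types are $\emptyset$ and $\{e\}$, together with $\{c\}$ and $\{c,e\}$ for each $c\in\mathcal R^0$.

### 2.2. Solution Concepts and Primary Axioms

An **assignment** $\mu$ gives each individual either a pool for which she is eligible or nothing, written $\bot$, and respects capacities. A **mechanism** $\varphi$ selects an assignment for every problem. Two assignments are **equivalent** if they place every individual at the same institution, or at none. Two mechanisms are equivalent if their assignments always are.

The mandates take the following form with several institutions (see Sönmez and Yenmez, 2022b).

**Definition 1.** Under $\mu$, individual $i$ **has a claim** on a pool $(s,v)$ for which she is eligible if

1. she prefers $s$ to her placement, or
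2. $v=o$ and she holds a protected position at $s$.

The assignment is **lawful** if nobody is placed at an unlisted institution and, whenever $i$ has a claim on a pool, that pool is full and all its holders outrank $i$. A mechanism is lawful if all its assignments are.

Claims of the first kind express non-wastefulness and no justified envy. Claims of the second kind express compliance with VR protections.

**Definition 2.** A mechanism is **anonymous** if renaming the individuals, while keeping their ranks, types and lists, does not change the placement of the individual of any given rank.

Given a problem $P$, an assignment $\mu$ and a set $J$ of individuals, the **reduction to $J$** removes the individuals outside $J$ together with the positions they hold. Vacant positions stay. An institution left with no position is deleted from all lists.

**Definition 3.** A mechanism $\varphi$ is **consistent** if, for every $P$ and $J$, each member of $J$ has the same placement under $\varphi(P)$ as under $\varphi(Q)$, where $Q$ is the reduction to $J$ at $\varphi(P)$.

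Consistency concerns placements only. The category against which someone is counted may change.

Our starting point is the familiar uniqueness result without overlaps.

**Proposition 1.** *A problem with no flexible individual has exactly one lawful assignment.*

### 2.3. Tiered Over-and-Above Mechanisms

A **tier profile** specifies a weak order $\trianglerighteq_{s,t}$ on the categories in $t$, for each potential institution $s$ and each type $t$. Its strict part is $\rhd_{s,t}$. We read $a\rhd_{s,t}b$ as saying that $s$ counts an applicant of type $t$ against $a$ before $b$.

The profile gives each individual $i$ a weak order over the pools for which she is eligible at her listed institutions. Pools at different institutions are ordered by her list. Within an institution $s$, the open pool is best and the protected pools follow $\trianglerighteq_{s,\rho_i}$. The outcome $\bot$ is worst. The indifference classes are her **tiers**, and the words *better* and *worse*, applied to pools, refer to this order.

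> **Tiered O&A Procedure**
>
> **Step $k$** ($k=1,\dots,n$). Tiers $A_1,\dots,A_{k-1}$ have been promised. A pool is *available* if individuals $1,\dots,k-1$ can be assigned within their promised tiers so that it has a vacancy. Promise individual $k$ her best tier $A_k$ that contains an available pool. If there is none, set $A_k=\{\bot\}$.
>
> **Outcome.** Any assignment $\tau$ with $\tau(i)\in A_i$ for all $i$.

This is Svensson's (1994) serial dictatorship for preferences with ties, applied to artificial preferences. All outcomes are equivalent. We therefore speak of *the* **tiered O&A mechanism** of a profile, meaning any mechanism that always selects an outcome of the procedure.

On the EWS domain, the **EWS-last mechanism** has $c\rhd_{s,\{c,e\}}e$ for all $s$ and $c$. The **EWS-first mechanism** has $e\rhd_{s,\{c,e\}}c$ for all $s$ and $c$. On any domain, the **meritorious mechanism** ties all categories in every $\trianglerighteq_{s,t}$.

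**Proposition 2.** *On the EWS domain, with one institution listed by everyone, these mechanisms select the same individuals as the EWS-last, EWS-first and meritorious O&A choice rules of Sönmez and Ünver (2022), respectively.*

## 3. The Consistent Mechanisms and Their Normative Foundations

### 3.1. The Classification

**Theorem 1.** *Under the assumptions of Section 2.1:*

1. *Every tiered O&A mechanism is lawful, anonymous and consistent.*
2. *Every lawful, anonymous and consistent mechanism is equivalent to the tiered O&A mechanism of exactly one tier profile.*

The proof of part 2 has three stages. We first read a tier profile off problems with three individuals. Next, using two auxiliary institutions, we show that an applicant who competes for a single protected position cannot be helped or hurt by a lower-ranked newcomer. Finally, we enlarge an arbitrary problem by inserting applicants just below each cutoff, in a suitable order. Any departure from the tiered outcome then produces a chain of reassignments, and the last link of a shortest chain contradicts the three-person behavior.

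**Corollary 1.** *Every lawful, anonymous and consistent mechanism has the following properties.*

1. *An individual's placement does not depend on those ranked below her.*
2. *Nobody is hurt by a rise in her rank, or helped by declaring a smaller type in $\mathcal T$.*
3. *No group can misreport its lists so that all its members weakly gain and one strictly gains.*

### 3.2. Exactly Three Resolutions

A mechanism **treats institutions alike** if renaming the institutions renames the placements accordingly. On the EWS domain, it **treats castes alike** if permuting the labels in $\mathcal R^0$, in types and capacities together, leaves placements unchanged.

**Theorem 2.** *On the EWS domain there are, up to equivalence, exactly three lawful, anonymous and consistent mechanisms that treat institutions alike and castes alike. They are EWS-last, EWS-first and the meritorious mechanism.*

Without the symmetry requirements, Theorem 1 leaves just one additional freedom. The same three-way choice can be made separately for each institution and each caste-based category.

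### 3.3. The Case for Each Resolution

With one institution, anyone who loses her position when the exclusion is lifted under EWS-last also loses it under every other lawful rule (Sönmez and Ünver, 2022, Theorem 1). This comparison does not survive a second institution.

**Example 1.** Institution $s$ has one position in caste-based category $c$ and one in $e$. Institution $s'$ has one position in $e$.

| Individual | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Type | $\{c,e\}$ | $\{e\}$ | $\{c,e\}$ | $\{e\}$ |
| List | $s$ | $s$ | $s,s'$ | $s'$ |

Under the exclusion, individuals 1, 2 and 4 are placed. Without it there are two lawful assignments. EWS-last counts individual 1 against $c$ and displaces only individual 4. The other assignment counts her against $e$ and displaces only individual 2.

The classification lets us recover a case for each mechanism all the same. On the EWS domain, the **status quo** of a problem is the unique lawful assignment once every type $\{c,e\}$ is replaced by $\{c\}$. It **complies with the Equality Code** if no individual of original type $\{c,e\}$ prefers the institution of a lower-ranked individual of type $\{e\}$ to her own placement. We consider four principles. The first two adapt ideas of Sönmez and Ünver and apply to the EWS domain.

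* **Non-interference.** The outcome is equivalent to the status quo whenever the status quo complies with the Equality Code and fills all EWS positions.
* **Respect for mobility.** An individual of type $\{c,e\}$ holds $(s,c)$ only if all EWS positions at $s$ are held by individuals who outrank her.
* **Constrained efficiency.** No lawful assignment Pareto dominates the outcome.
* **Category neutrality.** Permuting the labels in $\mathcal R$ leaves placements unchanged, whenever the permuted types lie in $\mathcal T$.

**Theorem 3.** *Among lawful, anonymous and consistent mechanisms, and up to equivalence:*

1. *On the EWS domain, EWS-last is the only one that satisfies non-interference.*
2. *On the EWS domain, EWS-first is the only one that respects mobility.*
3. *On every domain of Section 2.1, the meritorious mechanism is the only one that is constrained efficient, and the only one that is category neutral.*

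### 3.4. The Role of the Assumptions

*Consistency.* Let individuals choose in merit order. At each institution, let them use open positions first, then half of the EWS positions (rounded down), then caste-based positions, then the remaining EWS positions. This mechanism is lawful and anonymous. Give an institution one position in $c$ and no open position, and let a type-$\{c,e\}$ applicant outrank a type-$\{c\}$ applicant. The latter is rejected if there is one EWS position and admitted if there are two. No tiered mechanism behaves this way.

*Anonymity.* The weak orders could depend on individuals' names. The proof of lawfulness and consistency is unchanged.

*Several institutions.* Consider only problems with one institution, listed by everyone. Give the open positions to the highest-ranked individuals. Subject to that, fill as many positions as possible. Among such assignments, choose the best for individual 1 in the EWS-last order, then for individual 2, and so on.

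This rule is anonymous. It is lawful, because honoring a violated claim would improve the objective. It is consistent, because an improvement in a reduction would be an improvement in the original problem. Now take just two positions, one in $c$ and one in $e$, and applicants of types $\{c,e\},\{c\},\{e\}$ in that order. The second applicant is rejected, but she is admitted if the third is absent. By Corollary 1, the rule has no lawful, anonymous and consistent extension to our domain.

### 3.5. Related Literature

Sönmez and Ünver (2022) introduce the three rules and justify each for one institution. Their characterization of EWS-first by mobility needs no consistency axiom, and part 2 of Theorem 3 is included only to complete the comparison. The mandates were formalized by Sönmez and Yenmez (2022a, 2022b), who also treat horizontal reservations but whose vertical categories are disjoint.

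The closest result is Theorem 3 of Doğan, Imamura and Yenmez (2026). For one school with two reserve categories, they derive a fixed strict order from two irrelevance conditions and the requirement that a three-student conflict always be resolved in the same way. Our test problems use the same conflict. Their general characterization takes the grouping and order of categories as given. Theorem 1 derives both grouping and order, for any number of categories and institutions. Their model has soft reserves, reserve-specific priorities and maximal reserve utilization, so neither result contains the other.

Kominers and Sönmez (2016) and Dur et al. (2018) established the importance of processing orders. Pathak et al. (2024) describe the admissible outcomes of a single reserve problem through artificial preferences over categories. Their description places no restriction across problems, which is where Theorem 1 has its force. Type-dependent orders are used in Chile (Correa et al., 2022), and Delacrétaz (2021) proposes a different form of simultaneous processing. Doğan and Yildiz (2023) and Arnosti, Bonet and Sethuraman (2024) characterize other families of affirmative action rules for one institution. The latter assume invariance to lower-ranked applicants, which here is a conclusion.

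Ergin (2000, 2002) and Ehlers and Klaus (2007) connect consistency with serial dictatorships and acyclic priorities. Their question is how individuals must be ordered. Here that order is given, and the question is how an indifferent individual is counted. Our auxiliary institutions are in the spirit of Ergin's priority cycles. Enlarging a problem until the axioms force its outcome is the technique known as *bracing* (Thomson, 2011).

## 4. Implications for the Majority and Dissenting Opinions

Suppose the exclusion is lifted and a court accepts the axioms of Theorem 2. It then needs to decide only one small case. An institution has one SC position and one EWS position left. The best remaining applicant is a poor member of SC. The other two are a member of SC who is not poor and a poor member of a forward class. Who is left out?

| Answer | Mechanism in all problems |
|---|---|
| Always the SC applicant who is not poor | EWS-last |
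| Always the forward-class applicant | EWS-first |
| Whichever of the two ranks lower | Meritorious |

Sönmez and Ünver associate the first mechanism with the majority's concerns and the second with the dissent's. Theorem 2 shows that the meritorious mechanism is the only compromise between them that retains the axioms.

## 5. Epilogue: Informed Neutrality with a Complete Menu

A designer who lists several rules can be asked why she omitted others. For overlapping vertical reservations there is now a precise answer. Any lawful mechanism whose placements are not those of a tiered mechanism gives up anonymity or consistency, both of which O&A has today. Consistency is not a legal mandate, and a policymaker may choose to abandon it. Our analysis also leaves out horizontal reservations, institution-specific rankings, lotteries and the transfer of unfilled positions. Within these limits, the menu is complete.

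## References

Arnosti, N., C. Bonet and J. Sethuraman (2024). "Explainable Affirmative Action." *ACM Conference on Economics and Computation*.

Balinski, M. and H. P. Young (1982). *Fair Representation*. Yale University Press.

Correa, J., et al. (2022). "School Choice in Chile." *Operations Research* 70.

Delacrétaz, D. (2021). "Processing Reserves Simultaneously." *ACM Conference on Economics and Computation*.

Doğan, B., K. Imamura and M. B. Yenmez (2026). "Overlapping Reserves without a Common Priority: Theory and an Application to School Choice in Chile." arXiv:2610.28471.

Doğan, B. and K. Yildiz (2023). "Choice with Affirmative Action." *Management Science* 69.

Dur, U., S. D. Kominers, P. A. Pathak and T. Sönmez (2018). "Reserve Design: Unintended Consequences and the Demise of Boston's Walk Zones." *Journal of Political Economy* 126.

Ehlers, L. and B. Klaus (2007). "Consistent House Allocation." *Economic Theory* 30.

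Ergin, H. (2000). "Consistency in House Allocation Problems." *Journal of Mathematical Economics* 34.

Ergin, H. (2002). "Efficient Resource Allocation on the Basis of Priorities." *Econometrica* 70.

Kominers, S. D. and T. Sönmez (2016). "Matching with Slot-Specific Priorities: Theory." *Theoretical Economics* 11.

Li, S. (2017). "Ethics and Market Design." *Oxford Review of Economic Policy* 33.

Pathak, P. A., T. Sönmez, M. U. Ünver and M. B. Yenmez (2024). "Fair Allocation of Vaccines, Ventilators and Antiviral Treatments: Leaving No Ethical Value Behind in Healthcare Rationing." *Management Science* 70.

Sönmez, T. (2023). "Minimalist Market Design: A Framework for Economists with Policy Aspirations." arXiv:2401.00307.

Sönmez, T. and M. U. Ünver (2022). "Informed Neutrality in Minimalist Market Design: A Case Study on a Constitutional Crisis in India." arXiv preprint, version of May 2024.

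Sönmez, T. and M. B. Yenmez (2022a). "Affirmative Action in India via Vertical, Horizontal, and Overlapping Reservations." *Econometrica* 90.

Sönmez, T. and M. B. Yenmez (2022b). "Constitutional Implementation of Affirmative Action Policies in India." Working paper.

Svensson, L.-G. (1994). "Queue Allocation of Indivisible Goods." *Social Choice and Welfare* 11.

Thomson, W. (2011). "Consistency and Its Converse: An Introduction." *Review of Economic Design* 15.

# Appendices

## Appendix A. Technical Preliminaries for the Proofs

### A.1. Closing Times and Demand Sets

Fix a tier profile and a problem $P$. Let $A_1,\dots,A_n$ be the promised tiers and $\tau$ an outcome of the procedure. For a set $W$ of pools, $q(W)$ is its total capacity.

Let $K_k$ be the set of pools that are full in every assignment of individuals $1,\dots,k$ within their promised tiers. Then $\emptyset=K_0\subseteq K_1\subseteq\cdots\subseteq K_n$, and the pools available at Step $k$ are those outside $K_{k-1}$.

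The **closing time** $\theta(x)$ is the least $k$ with $x\in K_k$, or $\infty$ if there is none. The **demand set** $D_i$ consists of the pools in $A_i$ with the latest closing time. If $A_i=\{\bot\}$, set $D_i=\{\bot\}$. We say that $i$ *demands* the pools in $D_i$.

**Lemma 1.** *For every $k$ and every set $W$ of pools:*

*(a) If at least $q(W)$ individuals $i\le k$ have $A_i\subseteq W$, then $W\subseteq K_k$.*

*(b) Under $\tau$, the set $K_k$ is full, and its holders are exactly the individuals $i\le k$ with $A_i\subseteq K_k$.*

*(c) If pool $x$ is strictly better for $i$ than $A_i$, then $\theta(x)<i$. If $i$ demands $x$, then $\theta(x)\ge i$.*

*(d) $\tau(i)\in D_i$ for every $i$.*

*(e) If at least $q(W)$ individuals $i\le k$ have $D_i\subseteq W$, then $W\subseteq K_k$.*

***Proof.*** Part (a) is immediate.

For (b), restrict $\tau$ to $1,\dots,k$. Draw an arrow from $x$ to $y$ if some holder $i$ of $x$ has $y\in A_i$. Let $Y$ be the set of full pools from which no path leads to a pool with a vacancy. A pool outside $Y$ is outside $K_k$: it has a vacancy, or acquires one when holders shift along a shortest path. The set $Y$ is full and its holders have tiers inside $Y$, so $Y\subseteq K_k$ by (a). Thus $Y=K_k$, and (b) follows.

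Part (c) holds because $A_i$ is the best tier containing a pool outside $K_{i-1}$.

For (d), only the case $\theta(\tau(i))<\infty$ needs an argument. There (b) gives $A_i\subseteq K_{\theta(\tau(i))}$, as required.

For (e), part (d) shows that these individuals fill $W$ under $\tau$. Suppose the latest closing time in $W$ is $\ell>k$, and let $W'=\{x\in W:\theta(x)=\ell\}$. Put $k'=\ell-1$ if $\ell$ is finite and $k'=n$ otherwise. Every holder $i$ of $W'$ has $i\le k\le k'$ and $D_i\subseteq W'$, hence $A_i\subseteq W'\cup K_{k'}$. By (b) and (a), $W'\cup K_{k'}\subseteq K_{k'}$. This contradicts $\ell>k'$. ∎

The next lemma transfers promises to smaller problems. Ranks, closing times and demand sets in it refer to $P$.

**Lemma 2.** *Let $Q$ be obtained from $P$ by removing some individuals and positions. Let $J$ be the set of individuals $i\le k$ in $Q$. Suppose some assignment $\nu$ of $J$ in $Q$ has $\nu(i)\in D_i$ for all $i\in J$ and fills every pool $x$ of $Q$ with $\theta(x)<k$. Then the procedure in $Q$ promises each $i\in J$ the tier $A_i$, less any pools absent from $Q$.*

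***Proof.*** Let $i\in J$, and suppose the claim holds for those in $J$ who outrank her. Then $\nu$ shows that $\nu(i)$ is $\bot$ or is available at her step in $Q$.

Let $Y$ be the set of pools $x$ of $Q$ with $\theta(x)<i$. It is filled by $\nu$. Each holder $j$ of $Y$ satisfies $j\le\theta(\nu(j))<i$ by Lemma 1(c). Her promised tier in $Q$ lies inside $Y$, because $\nu(j)$ has the latest closing time in $A_j$. Hence no pool in $Y$ is available to $i$ in $Q$. By Lemma 1(c), $Y$ includes every pool of $Q$ that is strictly better than $A_i$. ∎

### A.2. A Property of Lawful Assignments

**Lemma 3.** *If two lawful assignments give each of $1,\dots,k-1$ the same placement, then the same individuals among $1,\dots,k-1$ hold open positions in both.*

***Proof.*** By claims of the second kind, an individual placed at $s$ holds an open position if and only if fewer than $q_s^o$ individuals placed at $s$ outrank her. ∎

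## Appendix B. Proofs

### B.1. Proofs of Part 1 of Theorem 1 and of the Results in Section 2

***Proof of Theorem 1, part 1.*** If $i$ has a claim on $x$ under $\tau$, then $x$ is strictly better than $A_i$. By Lemma 1(b) and (c), $x$ is full and its holders outrank $i$. So $\tau$ is lawful. Anonymity is clear.

For consistency, apply Lemma 2 to a reduction at $\tau$, with $k=n$ and $\nu$ the restriction of $\tau$. Its hypotheses hold by Lemma 1(b) and (d). ∎

***Proof of Proposition 1.*** All tiers are singletons, and $\tau$ is lawful. Let $\mu$ be lawful and agree with $\tau$ on $1,\dots,k-1$. Then $\mu(k)$ is $\bot$ or available at Step $k$, so it is no better than $\tau(k)$. If it were worse, $k$ would have a claim on $\tau(k)$, which is not filled by those who outrank her. Thus $\mu(k)=\tau(k)$. ∎

***Proof of Proposition 2.*** Under EWS-last or EWS-first, all individuals order their pools according to one linear order of categories. Each category therefore goes to the highest-ranked eligible individuals who do not hold an earlier category. This is the definition of the corresponding sequential choice rule.

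The meritorious O&A choice rule first fills the open positions by merit. It then repeatedly adds the highest-ranked individual who can be matched to protected positions together with those already added. Someone who cannot be added at one stage cannot be added later. The rule thus amounts to a single pass down the ranking, which is the tiered procedure with all protected categories tied. ∎

### B.2. Recovering the Tier Profile

In Sections B.2–B.4, $\varphi$ is lawful, anonymous and consistent. A **probe** for a pool $(s,v)$ is an individual who lists only $s$ and has type $\{v\}$, or type $\emptyset$ if $v=o$.

Fix an institution $s$ and a type $t$. For distinct $a_1,\dots,a_r\in t$, the **test problem** $E(a_1,\dots,a_r)$ has one position in each $(s,a_l)$ and no other positions. Its top individual has type $t$ and lists $s$. She is followed by one probe for each of $a_1,\dots,a_r$, in that order.

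In a lawful assignment, the top individual holds some $(s,a_l)$, and the probe for $a_l$ is the only one unassigned. If $\varphi$ does this, we say that the test problem **selects** $a_l$. By anonymity, this is well defined. By consistency, deleting an unselected category and its probe does not change the selection.

Write $a\rhd_{s,t}b$ if $a\ne b$ and $E(a,b)$ selects $a$. Write $a\trianglerighteq_{s,t}b$ if $b\rhd_{s,t}a$ fails.

**Lemma 4.** *The relation $\trianglerighteq_{s,t}$ is a weak order with strict part $\rhd_{s,t}$.*

***Proof.*** We drop the subscripts. First we show that $\rhd$ is asymmetric. Add a second probe for $a$ at the bottom of $E(a,b)$. If the top individual holds $a$, delete the first probe for $a$, who is unassigned. Then $E(b,a)$ selects $a$, so $b\rhd a$ fails. If she holds $b$, delete the second probe for $a$, who is unassigned. Then $E(a,b)$ selects $b$, so $a\rhd b$ fails. It follows that $\trianglerighteq$ is complete with strict part $\rhd$.

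If transitivity fails, there are distinct $a,b,c$ with $a\trianglerighteq b$, $b\trianglerighteq c$ and $c\rhd a$. Consider $E(c,b,a)$.

* If it selects $a$, so does $E(c,a)$, contradicting $c\rhd a$.
* If it selects $b$, so does $E(b,a)$, contradicting $a\trianglerighteq b$.
* If it selects $c$, so does $E(c,b)$, contradicting $b\trianglerighteq c$. ∎

Through Section B.4, tiers refer to this profile.

### B.3. Lower-Ranked Newcomers

Reductions never remove vacant positions. To reach a test problem we must first fill them, and the next lemma allows us to do so.

**Lemma 5.** *In problem $P$, let $p$ be a probe for a protected pool $(s,c)$, where $q_s^c=1$ and $q_s^o=0$. Let $P^+$ be $P$ with one more individual $u$, ranked last. Then $\varphi$ assigns $p$ in $P$ if and only if it assigns her in $P^+$.*

***Proof.*** Take two institutions $s'$ and $s''$ with no positions in $P$. Form $Q$ from $P^+$ by giving $s'$ one open position, changing the list of $p$ to $(s,s')$, and putting $s'$ at the head of the list of $u$. Nobody else lists $s'$. Since $p$ outranks $u$, she gets $s$ or $s'$ in $Q$.

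*Case 1: $p$ gets $s$ in $Q$.* Then $u$ gets $s'$. Removing $u$ yields $P$, so $p$ is assigned in $P$.

Now add to $Q$ a probe $w$ for $(s',o)$, ranked immediately below $p$. Again $p$ gets $s$ or $s'$. If she got $s'$, then $w$ would be unassigned, and removing $w$ would contradict the case assumption. So $p$ gets $s$ and $w$ gets $s'$. Removing $w$ yields $P^+$, so $p$ is assigned in $P^+$.

*Case 2: $p$ gets $s'$ in $Q$.* Form $Q'$ from $Q$ by adding a probe $p'$ for $(s,c)$, ranked immediately below $p$. In $Q'$, and in $Q''$ below, $p'$ is unassigned. Indeed, $s$ is the first choice of $p$, so the only position that $p'$ could take is held by $p$ or by someone who outranks $p$.

Removing $p'$ yields $Q$, so $p$ gets $s'$ in $Q'$. Removing $p$ instead yields $P^+$ with $p'$ in place of $p$. By consistency and anonymity, $p$ is unassigned in $P^+$.

Form $Q''$ from $Q'$ by giving $s''$ one open position, changing the list of $p$ to $(s,s'',s')$, and adding a probe $w'$ for $(s'',o)$ at the bottom. In $Q''$, individual $p$ gets $s$ or $s''$. If she got $s$, then $w'$ would get $s''$. Removing $p'$ and $w'$ would then yield $Q$ and contradict the case assumption. So $p$ gets $s''$, and $u$ gets $s'$. Removing $p$, $u$ and $w'$ yields $P$ with $p'$ in place of $p$. Hence $p$ is unassigned in $P$. ∎

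**Lemma 6.** *Let $\mu=\varphi(P)$. Suppose individual $f$ holds a protected pool $x$ and is eligible for a different protected pool $y$ at the same institution.*

*(a) Suppose an unassigned probe $p$ for $x$ ranks below $f$, and $y$ has a vacancy or an inflexible holder $h$ ranked below $p$. Then $x$ is strictly better than $y$ for $f$.*

*(b) Suppose $y$ is full, and one of its holders is a probe $p$ for $y$ ranked below $f$. Then some pool $z\neq y$ is at least as good as $y$ for $f$, and either $z=x$ or $z$ has a vacancy under $\mu$.*

***Proof.*** Write $x=(s,a)$ and $y=(s,b)$. Let $Q$ be the reduction to $\{f,p\}$, except that in (a) we also keep $h$ if $y$ has no vacancy.

Individual $f$ is ranked first in $Q$. Every pool on which she has a claim under $\mu$ is filled by individuals who outrank her, so it is absent from $Q$. In particular, $s$ has no open position in $Q$. The pool for which $p$ is a probe is full under $\mu$ and has exactly one position in $Q$.

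Let $N$ be the number of positions in $Q$. Form $Q^+$ by adding at the bottom, one at a time, $N+1$ probes for each pool of $Q$. Under $\varphi(Q^+)$, every pool has an unassigned added probe, so every pool is full. By consistency and Lemma 5, $p$ is assigned under $\varphi(Q^+)$ if and only if she is assigned under $\mu$.

(a) Under $\varphi(Q^+)$, probe $p$ is unassigned. So $x$ is held by the only individual who outranks her, namely $f$. Take a holder $h'$ of $y$. She ranks below $p$ and is inflexible, so her type is $\{b\}$. The reduction to $\{f,p,h'\}$ is $E(a,b)$, and it selects $a$. Thus $a\rhd_{s,\rho_f}b$.

(b) Under $\varphi(Q^+)$, probe $p$ holds $y$. Individual $f$ is ranked first, is eligible for $x$, and is eligible for no pool of $Q$ at an institution she prefers to $s$. So she holds a protected pool $z=(s,c)\ne y$. Since $z$ is a pool of $Q$, it is $x$ or has a vacancy under $\mu$. Let $p'$ be an unassigned added probe for $z$. The reduction to $\{f,p,p'\}$ is $E(b,c)$, and it selects $c$. Thus $c\trianglerighteq_{s,\rho_f}b$. ∎

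### B.4. Proof of Part 2 of Theorem 1

Under a tiered mechanism, $E(a,b)$ selects $a$ exactly when its profile puts $a$ strictly before $b$. Distinct profiles therefore give inequivalent mechanisms, which proves uniqueness.

We show that $\varphi$ has the tiered placements by induction on the number $m\ge0$ of flexible individuals. Fix a problem with $m$ of them, and assume the claim for all problems with fewer.

**Enlarging the problem.** Call a pool $x$ **contested** if more than $q(x)$ individuals demand it. Let $N$ be the total number of positions. For each pool $x$ with $\theta(x)<\infty$, insert $N+1$ probes for $x$ between individual $\theta(x)$ and the next original individual (at the bottom if there is none). Among probes inserted in the same gap, those for contested pools outrank those for uncontested pools. Let $p_x$ be the first inserted probe for $x$.

If $x=(s,c)$ is protected, $\theta(x)<\infty$ and $s$ has an open pool, then

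$$\theta(s,o)<\theta(x).\tag{1}$$

Indeed, a $\tau$-holder $i$ of $x$ satisfies $\theta(s,o)<i\le\theta(x)$ by Lemma 1(b) and (c).

Consequently, the procedure finds no available pool for any inserted probe and promises her $\{\bot\}$. The promised tiers and demand sets of the original individuals do not change. Neither does the individual at whose step each pool closes.

It suffices to prove the claim for the enlarged problem. The inserted probes are then unassigned under $\varphi$, and consistency lets us remove them. From now on, all notation refers to the enlarged problem, which also has $m$ flexible individuals. Let $\mu$ be its assignment under $\varphi$, and let $\tau$ be an outcome of the procedure. *Holder*, *full*, *vacancy* and *assigned* refer to $\mu$ unless stated otherwise.

Call an original individual $i$ **regular** if no inserted probe who outranks her is assigned. We use three facts.

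**(F1)** *Every pool with a finite closing time is full.*

At least one of its $N+1$ probes is unassigned and has a claim on it.

**(F2)** *If a regular individual $i$ holds $x$, then $i\le\theta(x)$. In particular, $\mu(i)$ is no better than $A_i$.*

Otherwise $p_x$ outranks $i$, is unassigned, and has a claim on $x$. The second statement follows from Lemma 1(c).

**(F3)** *Suppose a regular individual $i$ demands $y\ne\mu(i)$, and $y$ has a vacancy or a holder ranked below $i$. Then $\mu(i)$ and $y$ are protected pools of the same institution. In particular, $i$ is flexible.*

By (F2), $y$ is at least as good as $\mu(i)$. By lawfulness, $i$ has no claim on $y$. Only the stated possibility remains.

A **chain** of length $r\geq 0$ is a sequence of individuals and pools $(f_0,x_0,\dots,f_r,x_r)$ such that

$$x_l\in D_{f_l}\quad(0\le l\le r),\qquad \mu(f_l)=x_{l-1}\quad(1\le l\le r).$$

**Claim 1.** *No inserted probe is assigned.*

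***Proof.*** Suppose otherwise. Let $h$ be the highest-ranked assigned inserted probe, and let $y=\mu(h)$. Then $h$ is a probe for $y$. For if not, she is a probe for a protected pool and $y$ is the open pool of its institution. By (1), $p_y$ would outrank her, be unassigned, and have a claim on $y$.

Put $k=\theta(y)$ and $Y=K_k$. Let $G$ be the set of $\tau$-holders of $Y$, that is, the individuals $i\le k$ with $A_i\subseteq Y$. They outrank $h$ and are regular.

*Step 1: A shortest chain.* Consider chains whose individuals lie in $G$ and whose last pool is $y$. We show that one of them has $\mu(f_0)\notin Y$.

Suppose not. Let $W\subseteq Y$ consist of $y$ and the pools $\mu(f_0)$ of all such chains. Each of the $q(W)$ individuals who hold $W$ under $\tau$ lies in $G$. By Lemma 1(d), she begins such a chain. So she holds a pool in $W$ under $\mu$. Since $h$ does too, capacity is exceeded.

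Take a shortest such chain with $\mu(f_0)\notin Y$. Its pools lie in $Y$. They are distinct, since a repetition could be cut out, and hence its individuals are distinct. By minimality, no $f_l$ with $l<r$ demands $y$.

*Step 2: The chain contains every flexible individual.* Let $Q$ be the reduction at $\mu$ to $\{f_0,\dots,f_r,h\}$. Only inserted probes rank between $k$ and $h$, so the pools with closing time less than $h$ are those in $Y$. They are full by (F1). Those that survive in $Q$ are therefore $x_0,\dots,x_r$, each with one position.

Assign each $f_l$ to $x_l$ and leave $h$ unassigned. By Lemma 2, applied up to rank $h$, the procedure leaves $h$ unassigned in $Q$. By consistency, $\varphi$ assigns her in $Q$. The induction hypothesis implies that $Q$ contains all $m$ flexible individuals.

*Step 3: The last link.* Put $f=f_r$ and $x=\mu(f)\neq y$. By (F3), $x$ and $y$ are protected pools of one institution. By (F2), $x$ is no better than $y$ for $f$.

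Suppose $x$ is strictly worse. Lemma 6(b), applied with probe $h$, gives a pool $z$ that has a vacancy and is at least as good as $y$ for $f$. Then $z\in A_f$ or $\theta(z)<f$. Either way $z\in Y$, which contradicts (F1).

So $x\in A_f$, and $\theta(x)\le\theta(y)$ because $f$ demands $y$. We show that $p_x$ outranks $h$. This is clear if $\theta(x)<\theta(y)$. Suppose the closing times are equal, so that $f$ also demands $x$.

Anyone who demands $y$ lies in $G$, by Lemma 1(c) and the definition of demand. If she does not hold $y$, she is flexible by (F3). She then lies on the chain by Step 2, and equals $f$ by Step 1. Moreover, $h$ holds $y$ without demanding it. So at most $q(y)$ individuals demand $y$, and $y$ is uncontested.

Since $\tau$ fills $y$ with individuals who demand it, $\tau(f)=y$. Pool $x$ is therefore demanded by $f$ in addition to its $q(x)$ holders under $\tau$, so it is contested. By the order of insertion, $p_x$ outranks $h$.

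It follows that $p_x$ is unassigned. By (F2), she ranks below $f$. Lemma 6(a) now says that $x$ is strictly better than $y$ for $f$, a contradiction. ∎

Thus every original individual is regular.

**Claim 2.** *The assignments $\mu$ and $\tau$ are equivalent.*

***Proof.*** Suppose otherwise, and let $k$ be the first individual whose placements differ. She is original by Claim 1. By (F2), $\tau$ places her at an institution $s$ that she prefers to her placement under $\mu$.

*Step 1: No flexible individual ranks below $k$.* Suppose $j>k$ is flexible, and let $Q$ be the reduction at $\mu$ to everyone but $j$. By (F2), $\mu(j)$ is $\bot$ or is available at Step $j$. So individuals $1,\dots,j-1$ can still be assigned within their promised tiers in $Q$. Removing a position makes no new assignment feasible, so, step by step, the procedure in $Q$ makes them the same promises. It therefore places $k$ at $s$, whereas $\varphi(Q)$ does not. This contradicts the induction hypothesis.

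*Step 2: A shortest chain.* Call a pool **slack** if it has a vacancy or a holder ranked below $k$. Consider chains with $f_0=k$ in which $f_1,\dots,f_r$ outrank $k$. Individuals who outrank $k$ have the same placement under $\mu$ and $\tau$. Hence all pools on these chains are at $s$, and $k$ holds none of them.

Let $U$ be the set of their last pools. If no pool in $U$ were slack, $U$ would have $q(U)$ holders, all outranking $k$. Their demand sets, and $D_k$, would lie in $U$. By Lemma 1(d), $\tau$ would put $q(U)+1$ individuals in $U$, which is impossible.

Take a shortest such chain that ends in a slack pool. Its pools are distinct, and so are its individuals. We have $r\ge1$, since $k$ has a claim on $x_0$. If $x_r$ has no vacancy, let $h$ be a holder of it ranked below $k$. She is original by Claim 1 and inflexible by Step 1.

*Step 3: The chain contains every flexible individual.* Let $Q$ be the reduction at $\mu$ to $f_0,\dots,f_r$, together with $h$ if she is defined. Assigning each $f_l$ to $x_l$ is feasible in $Q$.

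By (F1) and (F2), a pool with closing time less than $k$ is filled by individuals who outrank $k$. If it survives in $Q$, it is thus one of $x_0,\dots,x_{r-1}$ and has one position. Lemma 2 applies up to rank $k$, so the procedure places $k$ at $s$ in $Q$. By consistency, $\varphi(Q)$ does not. The induction hypothesis implies that all flexible individuals are among $f_0,\dots,f_r$.

*Step 4: $\theta(x_{r-1})\le k$.* Let $W$ be the set of last pools of the chains of Step 2 that have length at most $r-1$. It contains $x_{r-1}$ and $D_k$. By minimality, none of its pools is slack, so it has $q(W)$ holders, all outranking $k$.

Let $i\ne f_r$ be one of them. If she is flexible, then $i=f_l$ for some $1\le l\le r-1$, so $D_i\subseteq W$. If she is inflexible, then $\mu(i)=\tau(i)$ by Lemma 3, and $D_i=\{\mu(i)\}\subseteq W$. Counting $k$, at least $q(W)$ individuals $i\le k$ have $D_i\subseteq W$. Lemma 1(e) gives $W\subseteq K_k$.

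*Step 5: The last link.* Put $f=f_r$, $x=x_{r-1}$ and $y=x_r$. By (F3), $x$ and $y$ are protected pools of one institution. By Step 4, the probe $p_x$ exists and outranks every original individual below $k$, including $h$ if she is defined. The probe is unassigned by Claim 1 and ranks below $f$ by (F2). Lemma 6(a) says that $x$ is strictly better than $y\in A_f$ for $f$. This contradicts (F2). ∎

This completes the induction and the proof of Theorem 1. ∎

### B.5. Proofs of the Remaining Results in Section 3

***Proof of Corollary 1.*** By Theorem 1, we may assume that the mechanism is tiered. Individual $k$ gets her favorite listed institution among those with a pool outside $K_{k-1}$ for which she is eligible. The set $K_{k-1}$ depends only on those who outrank her, and it grows with $k$. This proves parts 1 and 2.

For part 3, suppose a joint misreport changes some promised tier, and let $k$ be the first individual affected. The same pools are available at her step as before, so she must belong to the group. At a given institution, her promised tier depends only on her type and the available pools. Her placement must therefore have changed. Her truthful placement was the best available one, so she strictly loses. ∎

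***Proof of Theorem 2.*** The three mechanisms clearly satisfy the two symmetry requirements. By Theorem 1, they satisfy the other axioms and are pairwise inequivalent.

Conversely, a tier profile on the EWS domain is a choice among $c\rhd e$, $e\rhd c$ and a tie, for each pair $(s,c)$. This choice is determined by the test problems $E(c,e)$ and $E(e,c)$ at $s$. The symmetry requirements make their outcomes independent of $s$ and $c$. ∎

***Proof of Theorem 3.*** *Part 1.* Suppose the status quo $\nu$ complies with the Equality Code and fills all EWS positions. Under EWS-last all tiers are singletons. Suppose $k$ is the first individual to whom EWS-last does not give $\nu(k)$. The same positions are left at her step in both procedures. She must therefore have type $\{c,e\}$ and take an EWS position. As EWS comes last within each institution, she prefers the institution of that position to her placement under $\nu$. Under $\nu$, that position goes to a lower-ranked individual of type $\{e\}$. This violates the Equality Code. So EWS-last satisfies non-interference.

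Conversely, the status quo of $E(c,e)$ leaves out only the probe for $c$. It complies with the Equality Code and fills the EWS position. Non-interference thus forces $c\rhd_{s,\{c,e\}}e$ for all $s$ and $c$, and Theorem 1 applies.

*Part 2.* EWS-first respects mobility by Lemma 1(b) and (c). Conversely, if the top individual of $E(e,c)$ held $c$, a lower-ranked probe would hold $e$. Respect for mobility thus forces $e\rhd_{s,\{c,e\}}c$ for all $s$ and $c$.

*Part 3.* The meritorious mechanism is clearly category neutral. Let $\tau$ be its outcome, and let $\mu$ be a lawful assignment not equivalent to $\tau$. Let $k$ be the first individual whose placements differ. All of an individual's protected pools at an institution form one tier, so Lemma 3 gives $\mu(i)\in A_i$ for $i<k$. Hence $\mu(k)$ is $\bot$ or available at Step $k$, and $k$ strictly prefers $\tau$. So $\mu$ does not Pareto dominate $\tau$.

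Any other tier profile has $a\rhd_{s,t}b$ for some $s,t,a,b$. Exchanging the labels $a$ and $b$ turns $E(a,b)$ into $E(b,a)$. The second individual is unassigned in the former and assigned in the latter, which violates category neutrality.

Finally, delete the probe for $b$ from $E(a,b)$ and keep both positions. The probe for $a$ is still unassigned. Giving $b$ to the top individual and $a$ to the probe is lawful and Pareto dominates this outcome. So constrained efficiency fails as well. ∎
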